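# The exact price of lane cost balancing in freight allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A shipper allocates the freight on its lanes to carriers that have minimum quantity commitments. The lane cost balancing constraint of Lim, Qin and Xu requires each lane to pay at most $1+\alpha$ times the cheapest rate among the selected carriers. We determine how much this constraint can cost. Suppose that the quotes on each lane differ by a factor of at most $R$, and let $k$ be the least positive integer with $(1+k\alpha)^k\ge R$. Without carrier and alliance quantity limits, the worst-case ratio of the balanced optimum to the unbalanced optimum is exactly $R-(R-1)/k$. In the same setting we give a polynomial-time algorithm with ratio $R-(1-1/e-\varepsilon)(R-1)/k$, and we show that ratio $R-14(R-1)/k$ is NP-hard to achieve when $k\ge15$. With quantity limits, the price of balancing can reach the trivial bound $R$. For fixed limits and fixed $R$, a fraction of order $\sqrt\alpha$ of the savings can still be kept, provided that an open market is available and each lane is compared with a cost it can attain.

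## 1. Introduction

A buying office that procures ocean transportation for financially independent sales divisions has two goals. It wants a low total freight bill, and it wants no division to pay much more than the contracted rates suggest it should. These goals conflict because each selected carrier must receive its minimum quantity commitment (MQC). To meet the commitments, some lanes have to use carriers that are expensive for them.

Lim, Qin and Xu (2012) modelled this conflict as the freight allocation problem with the lane cost balancing constraint (FAPLCB). The constraint bounds the cost of each lane by $1+\alpha$ times what the lane would pay to its cheapest selected carrier. Their decision support system uses tabu search to draw total cost against $\alpha$, and they report that the increase in cost is usually small in practice. This leaves two basic questions. How much can balancing cost, and what can an efficient algorithm guarantee?

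We answer both questions for the model with commitments and balancing but without quantity limits. Demands and commitments are arbitrary. The only assumption on prices is that the quotes on any one lane differ by a factor of at most $R$. The answers depend on a single integer,

$$k(\alpha,R)=\min\{k\in\mathbb Z,\ k\ge 1:\ (1+k\alpha)^k\ge R\}.$$

Our main result is a splitting theorem. The carriers of any allocation can be partitioned into at most $k(\alpha,R)$ groups, each of which can carry the whole demand in a balanced way. On every lane, the savings of these balanced allocations, measured from the highest quote, add up to at least the original savings. The number of groups cannot be reduced, and this gives the exact worst-case price of balancing for all $\alpha>0$ and $R>1$. The theorem also yields an approximation algorithm whose guarantee on savings is optimal up to an absolute constant factor unless P = NP.

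For fixed $R$, we have $k(\alpha,R)\sim\sqrt{(\ln R)/\alpha}$ as $\alpha\to0$. The range of quotes on a lane spans about $(\ln R)/\alpha$ price bands of ratio $1+\alpha$. The number of groups needed is only the square root of this, however many lanes there are and however differently they rank the carriers.

Section 2 reviews earlier research. Section 3 gives the model and the main theorems, and Section 4 presents the algorithms. Section 5 treats quantity limits, for which our positive result is not exact. Section 6 concludes.

## 2. Related works

Lim, Wang and Xu (2006) introduced the transportation problem with MQC and gave an approximation algorithm for metric costs. Constant factors for the metric case follow from work on lower-bounded facility location (Svitkina, 2010; Li, 2019). Lim et al. (2012) added the balancing constraint and the quantity limits, and proved that finding a feasible solution of the full model is strongly NP-hard. We know of no earlier bound on the cost of their constraint, and of no approximation guarantee under it, other than the trivial factor $R$.

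Non-metric assignment with minimum quantities has mostly been studied as a maximization problem (Krumke and Thielen, 2013; Arulselvan et al., 2018). The closest algorithmic result is the $(1-1/e)$-approximation of Bar-Noy and Rabanca (2016) for seminar assignment. Section 4.4 adapts their approach to divisible freight in order to obtain an unbalanced starting point. These models do not compare a client's cost with its best selected option.

The worst-case loss caused by a fairness requirement is known as the price of fairness (Bertsimas et al., 2011; Caragiannis et al., 2012). Yin and Kroer (2022) study a tradeoff between envy and efficiency when a fixed set of recipients must receive prescribed shares. In the FAPLCB the standard of fairness depends on the selection, so adding a cheap carrier can make a plan infeasible.

The procedure in Section 4.1 borrows from the simultaneous eating algorithm of Bogomolnaia and Moulin (2001), in which each agent consumes its favourite remaining object. We run such a process in rounds, limit it by monetary budgets, and group the carriers by the round in which they are completed. Our hardness result rests on the 2-to-2 Games Theorem (Khot et al., 2023).

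## 3. Problem description and formulation

Let $I$ be a set of $m$ carriers and $J$ a set of $n$ lanes. Lane $j$ has demand $d_j>0$, and $D=\sum_j d_j$. Carrier $i$ quotes a price $p_{ij}>0$ on each lane $j$ and has a commitment $b_i\ge0$. We assume $b_i\le D$, since other carriers cannot be selected. For a nonempty set $S\subseteq I$, write $p_j(S)=\min_{i\in S}p_{ij}$. Let $P_j=\max_{i\in I}p_{ij}$. The instance has *spread at most $R$* if $P_j\le R\,p_j(I)$ for all $j$.

A *plan* $(S,x)$ consists of a nonempty set $S$ of selected carriers and volumes $x_{ij}\ge0$ for $i\in S$, $j\in J$, such that

$$\sum_{i\in S}x_{ij}=d_j\quad\forall j\in J,\qquad\qquad \sum_{j\in J}x_{ij}\ge b_i\quad\forall i\in S.\tag{1}$$

Its cost on lane $j$ is $c_j(x)=\sum_i p_{ij}x_{ij}$. The plan is *$\alpha$-balanced* if $c_j(x)\le(1+\alpha)d_j\,p_j(S)$ on every lane, or equivalently,

$$\sum_{i\in S}x_{ij}\bigl(p_{ij}-p_j(S)\bigr)\le\alpha\,d_j\,p_j(S)\qquad\forall j\in J.\tag{2}$$

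Let $z(\alpha)$ be the least total cost of an $\alpha$-balanced plan, and let $z^*$ be the least total cost of any plan. Computing $z(\alpha)$ is the FAPLCB with the quantity limits set to 100% and with $\alpha$ written as a fraction. A plan with one carrier is always balanced, so $z^*\le z(\alpha)\le Rz^*$.

The *savings* of a plan on lane $j$ are

$$s_j(x)=P_jd_j-c_j(x)=\sum_i x_{ij}(P_j-p_{ij}),$$

and its total savings are $s(x)=\sum_j s_j(x)$. Every unit of freight contributes a nonnegative amount. We write $s^*$ for the largest total savings of any plan.

In Theorems 1–4, $\alpha>0$, $R>1$ and $k=k(\alpha,R)$. Instances have spread at most $R$ and no quantity limits. Statements about running time assume rational data.

**Theorem 1.** *Given a plan $(S,x)$, one can compute in polynomial time $\alpha$-balanced plans $(S_1,x^1),\dots,(S_t,x^t)$ with $t\le k$ such that:*

1. *the sets $S_1,\dots,S_t$ partition $S$;*
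2. *each carrier of $S_r$ receives at least as much volume in $x^r$ as in $x$;*
3. *$\sum_{r=1}^t s_j(x^r)\ge s_j(x)$ on every lane $j$.*

**Proof.** See Sections 4.1 and 4.2. □

The best of these plans keeps at least $1/k$ of the total savings. If the shipper uses them in rotation, every period is balanced, and each lane keeps on average at least $1/k$ of its own savings.

**Theorem 2.** *The supremum of $z(\alpha)/z^*$ over all instances equals*

$$R-\frac{R-1}{k}.$$

*Moreover, the bound $t\le k$ in Theorem 1 cannot be lowered.*

**Proof.** See Section 4.3. □

**Theorem 3.** *For every fixed $\varepsilon>0$, a polynomial-time algorithm finds an $\alpha$-balanced plan with savings at least $(1-1/e-\varepsilon)s^*/k$. Its cost is at most*

$$\Bigl(R-\bigl(1-\tfrac1e-\varepsilon\bigr)\frac{R-1}{k}\Bigr)z^*.$$

**Proof.** See Section 4.4. □

Since $z^*\le z(\alpha)$, the same guarantees hold against the best balanced plan. One might hope to do much better against this weaker competitor, but the next theorem rules that out.

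**Theorem 4.** *Fix rational $\alpha$ and $R$ with $k\ge15$. Unless P = NP, no polynomial-time algorithm always returns an $\alpha$-balanced plan of cost at most*

$$\Bigl(R-14\,\frac{R-1}{k}\Bigr)z(\alpha).$$

*Under the same assumption, none always returns an $\alpha$-balanced plan with at least $14/k$ of the savings of the best $\alpha$-balanced plan.*

**Proof.** See Appendix A. □

## 4. Solution methodology

### 4.1. Feeding procedure

The main step is to meet the quotas of a set of carriers while keeping the overpayment of every lane small within every group.

**Lemma 1.** *Let each carrier $i\in S$ have a quota $g_i\ge0$ and each lane $j$ a stock $w_j\ge0$, with $\sum_i g_i\le\sum_j w_j$. In polynomial time one can find a partition of $S$ into nonempty sets $S_1,\dots,S_t$ with $t\le k(\alpha,R)$, and volumes $f_{ij}\ge0$, such that $\sum_j f_{ij}=g_i$ for all $i$, $\sum_i f_{ij}\le w_j$ for all $j$, and*

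$$\sum_{i\in S_r}f_{ij}\bigl(p_{ij}-p_j(S_r)\bigr)\le\alpha\,w_j\,p_j(S_r)\qquad\text{for all } r \text{ and } j.\tag{3}$$

Algorithm 1 maintains the set $U$ of carriers that have not yet been placed in a group. The *head* of lane $j$ is its cheapest carrier in $U$, with ties broken by index. A lane only feeds volume to its current head.

In round $r$, lane $j$ has a reference price $\pi_j^r$ and a budget $\beta_j$ for paying more than that price. The lane is *ready* if it has stock left and, in addition, either its head quotes exactly $\pi_j^r$ or $\beta_j>0$.

**Algorithm 1.** Feeding procedure

1. Set $f=0$, $U=S$ and $r=0$.
2. Increase $r$ by one and set $S_r=\emptyset$. For every lane $j$, set $\pi_j^r=p_j(U)$ and $\beta_j=\alpha w_j\pi_j^r$.
3. Move every carrier $i\in U$ with $\sum_j f_{ij}=g_i$ from $U$ to $S_r$. If $U=\emptyset$, stop.
4. If no lane is ready, go to step 2.
5. Choose a ready lane $j$, and let $i$ be its head. Raise $f_{ij}$ as far as the quota of $i$, the stock of $j$ and the budget allow, deducting $p_{ij}-\pi_j^r$ from $\beta_j$ for each unit. Go to step 3.

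Budgets are renewed in each round, but stocks are not. Volume fed to an unfinished carrier stays with that carrier.

**Proof of Lemma 1.** Whenever $U\ne\emptyset$ after step 3, the total volume fed is less than $\sum_i g_i$, so some lane has stock left. If no carrier has left $U$ in the current round, that lane is ready. Hence every $S_r$ is nonempty, and there are at most $m$ rounds.

Each execution of step 5 meets a quota, empties a stock or empties a positive budget. There are therefore $O(mn)$ executions. After the data are scaled to integers, each execution multiplies the common denominator of the current values by at most one price difference. The running time is thus polynomial.

To prove (3), consider $i\in S_r$ and a lane $j$. Suppose that $j$ fed $i$ before round $r$. Then $i$ was its head at that time. Since $U$ only shrinks, $i$ is still its head at the start of round $r$, so $p_{ij}=\pi_j^r$. Otherwise, all of $f_{ij}$ was fed in round $r$ and was charged to that round's budget. Therefore

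$$\sum_{i\in S_r}f_{ij}(p_{ij}-\pi_j^r)\le\alpha w_j\pi_j^r .$$

As $p_j(S_r)\ge\pi_j^r$, this implies (3).

It remains to bound the number of rounds. Suppose that round $k+1$ begins, and let $j$ be a lane that still has stock at that time. In each round $r\le k$ this lane finished with stock left but was not ready. So it had spent its whole budget, and

$$\rho_r:=\pi_j^{r+1}/\pi_j^r>1 .$$

The price of its head never decreases, so each unit it fed in round $r$ was charged at most $\pi_j^{r+1}-\pi_j^r$. It therefore fed at least $\alpha w_j/(\rho_r-1)$ units in that round.

Now $\rho_1\cdots\rho_k\le R$, and the function $u\mapsto1/(e^u-1)$ is convex and decreasing for $u>0$. Jensen's inequality, applied to the numbers $\ln\rho_r$, shows that the total volume fed by lane $j$ is at least

$$\alpha w_j\sum_{r=1}^k\frac1{\rho_r-1}\ \ge\ \frac{k\alpha}{R^{1/k}-1}\,w_j\ \ge\ w_j .$$

The last inequality is the condition $(1+k\alpha)^k\ge R$. So lane $j$ has no stock left, which is a contradiction. □

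### 4.2. Splitting a plan

Applying Lemma 1 to the entire demand would give balanced plans. It could, however, reduce the savings of a lane that was well served in the original plan. We therefore reallocate only the freight that was already expensive.

**Proof of Theorem 1.** Put $\pi_j=p_j(S)$. Call a pair $(i,j)\in S\times J$ *near* if $p_{ij}\le(1+\alpha)\pi_j$, and *far* otherwise. Define

$$w_j=\sum_{i:\,(i,j)\text{ far}}x_{ij},\qquad g_i=\sum_{j:\,(i,j)\text{ far}}x_{ij}.$$

The stocks and the quotas have the same total, so Lemma 1 gives $S_1,\dots,S_t$ and $f$. On lane $j$, the plan $x^r$ consists of three parts:

- (a) $x_{ij}$ units for each $i\in S_r$ such that $(i,j)$ is near;
- (b) $f_{ij}$ units for each $i\in S_r$;
- (c) the rest of the demand, given to a cheapest carrier of $S_r$ on this lane.

Part (a) has volume at most $d_j-w_j$ and part (b) has volume at most $w_j$, so part (c) is well defined. Each carrier $i$ receives its original near volume and at least $g_i$ more. This proves statements 1 and 2, and in particular all commitments are met.

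A unit in part (a) costs at most $(1+\alpha)\pi_j\le(1+\alpha)p_j(S_r)$. Part (a) therefore contributes at most $\alpha(d_j-w_j)p_j(S_r)$ to the left side of (2). By (3), part (b) contributes at most $\alpha w_jp_j(S_r)$. Part (c) contributes nothing. Hence $x^r$ is $\alpha$-balanced.

For statement 3, fix a lane $j$. Summed over $r$, the parts (a) reproduce exactly the savings of the near pairs in $x$. Now choose $r$ with $p_j(S_r)=\pi_j$. In this plan, parts (b) and (c) have total volume $W\ge w_j$, and by (3) they cost at most $W\pi_j+\alpha w_j\pi_j$. Their savings are at least

$$W(P_j-\pi_j)-\alpha w_j\pi_j\ \ge\ w_j\bigl(P_j-(1+\alpha)\pi_j\bigr)\ \ge\sum_{i:\,(i,j)\text{ far}}x_{ij}(P_j-p_{ij}).$$

All remaining contributions are nonnegative, and statement 3 follows. □

### 4.3. Worst-case tradeoff graph

Let $Z=\sum_jP_jd_j$, so that $s^*=Z-z^*$ and $Z\le Rz^*$. For $\gamma\le1$, a plan with savings at least $\gamma s^*$ has cost at most

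$$Z-\gamma(Z-z^*)=(1-\gamma)Z+\gamma z^*\le\bigl(R-\gamma(R-1)\bigr)z^*.\tag{4}$$

**Proof of Theorem 2.** Apply Theorem 1 to a plan of cost $z^*$. One of the resulting plans has savings at least $s^*/k$, and (4) gives the upper bound. If $k=1$, nothing more is needed.

Let $k\ge2$ and $\rho=R^{1/(k-1)}$. By the minimality of $k$, we have $\rho>1+(k-1)\alpha$. We can therefore choose $\eta>0$ with

$$\frac{(k-1)\alpha}{\rho-1}+k\eta<1.\tag{5}$$

Take carriers $1,\dots,k$, with $b_1=0$ and $b_i=1$ for $i\ge2$. There is one *trunk* lane of demand $k-1$, on which carrier $i$ quotes $\rho^{i-1}$. There are also $k$ *premium* lanes of demand $\eta$. On premium lane $i$, carrier $i$ quotes $H$ and all other carriers quote $RH$. The spread is $R$.

One plan selects all carriers, gives one trunk unit to each carrier $i\ge2$, and gives premium lane $i$ to carrier $i$. Hence $z^*\le k\eta H+(k-1)R$.

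Suppose that an $\alpha$-balanced plan selects two carriers $i<i'$. On the trunk lane, $i'$ quotes at least $\rho$ times the cheapest selected price. By (2), it receives at most $(k-1)\alpha/(\rho-1)$ units there. By (5), it misses its commitment even if it receives all premium freight.

Every $\alpha$-balanced plan thus has a single carrier, so $k$ groups are necessary in Theorem 1. It also follows that $z(\alpha)\ge\eta H\bigl(1+(k-1)R\bigr)$. As $H\to\infty$, the resulting lower bound on $z(\alpha)/z^*$ tends to $R-(R-1)/k$. □

The worst-case tradeoff graph is therefore a staircase, with steps at $\alpha=(R^{1/k}-1)/k$. Table 1 lists the first steps for $R=1.5$, which covers quotes within 20% of a base price for each lane.

**Table 1.** The price of balancing for $R=1.5$.

| $k$ | Least $\alpha$ (rounded up) | Share of savings guaranteed | Worst-case $z(\alpha)/z^*$ |
|---|---|---|---|
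| 1 | 50% | 1 | 1 |
| 2 | 11.24% | 1/2 | 5/4 |
| 3 | 4.83% | 1/3 | 4/3 |
| 4 | 2.67% | 1/4 | 11/8 |
| 5 | 1.69% | 1/5 | 7/5 |

The shipper can also negotiate the commitments. For $0<\theta\le1$, let $z(\alpha,\theta)$ be the balanced optimum after each $b_i$ is lowered to $\theta b_i$. The value $z^*$ still refers to the original commitments.

**Corollary 1.** *In the setting of Theorem 2, the supremum of $z(\alpha,\theta)/z^*$ is $R-(R-1)/k(\alpha/\theta,R)$.*

**Proof.** In Section 4.2, apply Lemma 1 with stocks $\theta w_j$, quotas $\theta g_i$ and tolerance $\alpha/\theta$. Inequality (3) is unchanged, and each carrier receives at least $\theta$ times its original volume. The upper bound follows as before. For the lower bound, use the instance above with $k=k(\alpha/\theta,R)$, and replace the right side of (5) by $\theta$. □

In the worst case, halving all commitments is worth exactly as much as doubling $\alpha$.

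### 4.4. Approximation algorithm

Theorem 1 needs a good unbalanced plan as input. Following Bar-Noy and Rabanca (2016), we obtain one from two known results.

- In a bipartite graph with nonnegative edge weights, the maximum weight of a matching is a nondecreasing submodular function of the set of available vertices on one side (Bar-Noy and Rabanca, 2016, Lemma 2).
- A nonnegative, nondecreasing submodular function that can be evaluated in polynomial time can be maximized under a knapsack constraint, in polynomial time, within a factor $1-1/e$ (Sviridenko, 2004).

**Proof of Theorem 3.** Assume $\varepsilon<1$, and put $\delta=\varepsilon/2$ and $\tau=\delta\min_jd_j/m$. Let $L$ be the least integer with $(1-\delta)^LD\le\tau$. A *contract* is a pair $(i,v)$ with $i\in I$ and

$$v=\max\{b_i,(1-\delta)^\ell D\}\quad\text{for some }\ell\in\{0,\dots,L\}.$$

We call $v$ its size. The number of contracts is polynomial in the input size.

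For a set $X$ of contracts, let $F(X)$ be the largest savings of a partial shipment in which each contract $(i,v)\in X$ carries at most $v$ units at the prices of carrier $i$, and each lane $j$ ships at most $d_j$ units. This value can be computed by linear programming. After all volumes are divided into sufficiently small equal units, it is the value of a bipartite matching problem. Hence $F$ is nondecreasing and submodular. We apply Sviridenko's algorithm to $F$, with total size at most $D$.

To bound the optimum of this problem, take a plan with savings $s^*$, and let $v_i^*$ be the volume of carrier $i$ in it. The carriers with $v_i^*<\tau$ together save at most

$$m\tau\max_{i,j}(P_j-p_{ij})\le\delta s^*,$$

because the plan that uses carrier $i$ alone saves at least $d_j(P_j-p_{ij})$. Every other selected carrier has a contract with size between $(1-\delta)v_i^*$ and $v_i^*$. These contracts have total size at most $D$, and their value under $F$ is at least $(1-\delta)^2s^*$. The algorithm therefore returns a set $X$ with $F(X)\ge(1-1/e-\varepsilon)s^*$. We may assume that $X$ is nonempty.

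Extend the partial shipment until every contract in $X$ is full. This is possible because the total size is at most $D$ and every carrier can serve every lane. Give any remaining freight to one of the carriers in $X$. The savings do not decrease, and the result is a plan. Split it by Theorem 1 and return the best part. The bound on cost follows from (4). □

## 5. Effect of quantity limits

The full model of Lim et al. (2012) partitions the carriers into alliances. On lane $j$, it allows at most $q_j^cd_j$ units for each carrier and at most $q_j^ad_j$ units for each alliance, where $q_j^c,q_j^a\in(0,1]$. Under these limits, constraint (2) can destroy all savings.

**Proposition 1.** *Let $\nu\ge2$ be an integer, and let $q_j^c=1/\nu$ and $q_j^a=1$ on all lanes. If $\alpha<(1-1/\nu)(R-1)$, the supremum of $z(\alpha)/z^*$ over feasible instances of spread at most $R$ equals $R$. This holds even when all commitments are zero.*

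**Proof.** The upper bound is immediate. For the lower bound, take a lane 0 of demand $H$ and lanes $1,\dots,\nu$ of demand 1. There are $\nu$ standard carriers, which quote $R$ everywhere, and $\nu$ discount carriers. Discount carrier $i$ quotes 1 on lanes 0 and $i$, and $R$ elsewhere.

If discount carrier $i$ is selected, lane $i$ may cost at most $1+\alpha$. But the quantity limit makes it cost at least $1+(1-1/\nu)(R-1)$. So only standard carriers can be selected, and $z(\alpha)=R(H+\nu)$. Selecting the discount carriers gives $z^*\le H+\nu R$. Let $H\to\infty$. □

The cause is the benchmark $d_jp_j(S)$, which the limits can make unattainable regardless of the commitments. We now make two changes to the model.

First, the shipper may buy any amount of space on lane $j$ on an open market at the price $P_j$, with no commitment and no limit.

Second, each lane is compared with $c_j^*(S)$, the least cost of shipping $d_j$ by the carriers in $S$ and the open market, subject to the limits but ignoring commitments. A plan is *attainably $\alpha$-balanced* if $c_j(x)\le(1+\alpha)c_j^*(S)$ for all $j$. When all limits are 100%, we have $c_j^*(S)=d_jp_j(S)$, the original benchmark.

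**Theorem 5.** *Suppose that the spread is at most $R$, the open market is available, and all $q_j^c$ and $q_j^a$ are at least $q>0$. Let $k'=k(2\alpha/q,R)$. Given a plan $(S,x)$ that respects the limits, one can compute in polynomial time at most $4k'/q$ attainably $\alpha$-balanced plans that respect all limits and commitments. Their carrier sets partition $S$, and on every lane $j$ their savings add up to at least $s_j(x)/2$.*

**Proof.** See Appendix B. □

One of these plans keeps at least a fraction $q/(8k')$ of the savings of $x$. For fixed $q$ and $R$, this fraction is asymptotic to $\sqrt{q\alpha/(32\ln R)}$ as $\alpha\to0$. We do not claim that the constant or the dependence on $q$ is best possible.

## 6. Conclusions

Without quantity limits, the worst-case price of lane cost balancing is $R-(R-1)/k(\alpha,R)$. The upper bound comes from a procedure that turns any plan, including one found by a heuristic, into a few balanced plans that together retain the savings of every lane. The resulting approximation guarantee on savings is optimal up to a constant factor unless P = NP.

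With quantity limits, the choice of benchmark matters. The original benchmark can exclude every useful carrier. An attainable benchmark, together with an open market, restores a guarantee of order $\sqrt\alpha$.

The exact price under the attainable benchmark remains open. Our extremal instances in Theorem 2 also use lanes with very different price levels, and the price may be smaller when these levels are comparable.

## Appendix A. Proof of Theorem 4

We use the following consequence of the 2-to-2 Games Theorem (Khot et al., 2023), obtained through the reduction of Dinur et al. (2009). For every fixed $\varepsilon>0$, it is NP-hard to distinguish between two cases for a graph $G=(V,E)$ with $N$ vertices:

- **Yes:** four independent sets together contain at least $(1-\varepsilon)N$ vertices.
- **No:** every independent set has at most $\varepsilon N$ vertices.

**Construction.** Let $G'$ be the disjoint union of four copies of $G$, and let $V'$ be its vertex set. Put

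$$t=\lfloor(k-1)/2\rfloor,\qquad \rho=1+(k-1)\alpha,\qquad H=4NtR/\varepsilon .$$

By the minimality of $k$, we have $\rho^{2t}\le\rho^{k-1}<R$.

There is a carrier $(u,\ell)$ with commitment 1 for each $u\in V'$ and $\ell\in\{1,\dots,t\}$. Each $u'\in V'$ has a *trunk* lane of demand $t$, on which carrier $(u,\ell)$ quotes

$$\begin{cases}\rho^{\ell-1}&\text{if } u \text{ is adjacent to } u',\\ \rho^{t}&\text{if } u=u',\\ \rho^{t+\ell}&\text{otherwise.}\end{cases}$$

Each pair $(v,\ell)\in V\times\{1,\dots,t\}$ has a *premium* lane of demand $1/(tN)$. On it, the four carriers $(u,\ell)$ with $u$ a copy of $v$ quote $H$, and all other carriers quote $RH$.

The spread is $R$, and the total premium demand is 1. In any plan, the total cost and the total savings on the trunk lanes are each at most $4NtR=\varepsilon H$.

**Yes case.** Place each of the four independent sets in its own copy of $G$. Their union $W$ is independent in $G'$. Select all carriers $(u,\ell)$ with $u\in W$.

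On the trunk lane of $u\in W$, give one unit to each of $(u,1),\dots,(u,t)$. These are cheapest among the selected carriers, because $u$ has no neighbour in $W$. Give every other lane to a cheapest selected carrier. This plan meets all commitments and is even 0-balanced.

At least $1-\varepsilon$ units of premium freight travel at price $H$. The plan therefore costs at most $(1+\varepsilon R)H$ and saves at least $(1-\varepsilon)(R-1)H$.

**No case.** Let $(S,x)$ be $\alpha$-balanced, and let $W$ be the set of vertices $u$ such that $(u,\ell)\in S$ for some $\ell$. Each carrier $(u,\ell)\in S$ is of at least one of the following types.

1. *The index $\ell$ is the smallest one selected for $u$.* There are at most $4N$ such carriers.

2. *The vertex $u$ has no neighbour in $W$.* Such vertices form an independent set in $G'$, so there are at most $4\varepsilon Nt$ such carriers.

3. *Neither condition holds.* On the trunk lane of $u$, this carrier quotes $\rho^t$, while a selected carrier of a neighbour quotes at most $\rho^{t-1}$. On every other trunk lane, it quotes at least $\rho$ times the price of a selected carrier $(u,\ell')$ with $\ell'<\ell$.

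By (2), the carriers of type 3 together receive at most $\alpha t/(\rho-1)\le1/2$ units on each trunk lane. Including premium freight, they receive at most $2N+1$ units. Each needs one unit, so there are at most $2N+1$ of them.

A single vertex is independent, so $\varepsilon N\ge1$. It follows that $|S|\le6N+5\varepsilon Nt$. Each carrier quotes $H$ on exactly one premium lane. The premium volume that travels at price $H$ is therefore at most

$$\frac{|S|}{tN}\le\frac6t+5\varepsilon\le\frac{12}{k-2}+5\varepsilon=:\varphi .$$

So the plan costs at least $\bigl(R-(R-1)\varphi\bigr)H$ and saves at most $\bigl((R-1)\varphi+\varepsilon\bigr)H$.

**The gap.** For $k\ge15$ we have $12/(k-2)<14/k$. We can therefore fix $\varepsilon>0$, depending only on $k$ and $R$, such that

$$\Bigl(R-\frac{14(R-1)}k\Bigr)(1+\varepsilon R)<R-(R-1)\varphi
\qquad\text{and}\qquad
\frac{14}k(1-\varepsilon)(R-1)>(R-1)\varphi+\varepsilon .$$

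An algorithm with either guarantee in Theorem 4 would then distinguish the two cases. □

## Appendix B. Proof of Theorem 5

Start with each carrier of $S$ in its own block. Merge two blocks whenever their combined commitment is at most $qD/2$. At the end, any two blocks have combined commitment greater than $qD/2$. So if there are at least two blocks, their average commitment exceeds $qD/4$. Since $\sum_{i\in S}b_i\le D$, there are at most $4/q$ blocks.

A block with commitment greater than $qD/2$ consists of a single carrier $i$. On each lane $j$, give it $\min\{q_j^c,q_j^a\}d_j$ units and send the rest to the open market. This is at least $x_{ij}$ units, so its commitment is met. The cost of lane $j$ is exactly $c_j^*(\{i\})$.

To each other block, apply Lemma 1 with quotas $b_i$, stocks $qd_j/2$ and tolerance $2\alpha/q$. This divides the block into at most $k'$ groups. Altogether we obtain at most $4k'/q$ groups.

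Fix a group $T$ produced by Lemma 1 and a lane $j$. Treat the open market as a coordinate 0, with $p_{0j}=P_j$ and $f_{0j}=0$. Let $(\xi_i)_{i\in T\cup\{0\}}$ be an allocation of lane $j$ that attains $c_j^*(T)$.

Start from the volumes $x'_{ij}=f_{ij}+\xi_i/2$. They respect all limits and total at most $d_j$, because $\sum_{i\in T}f_{ij}\le qd_j/2$. Raise the coordinates one at a time, each as far as possible subject to the limits, the total $d_j$, and the bound $x'_{ij}\le f_{ij}+\xi_i$.

The total reaches $d_j$. If it did not, we would have $x'_{0j}=\xi_0$. In addition, each alliance would either be at its limit, or have each of its members in $T$ at $\min\{q_j^cd_j,\ f_{ij}+\xi_i\}\ge\xi_i$. Every alliance would then carry at least as much as under $\xi$, so the total would be at least $d_j$, a contradiction.

Doing this on every lane gives a plan $(T,x')$. It meets the commitments because $x'_{ij}\ge f_{ij}$. On lane $j$, the allocations $x'$ and $\xi$ have the same total, and all their prices are at least $p_j(T)$. Using (3), we obtain

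$$c_j(x')-c_j^*(T)=\sum_{i\in T\cup\{0\}}(x'_{ij}-\xi_i)\bigl(p_{ij}-p_j(T)\bigr)\le\sum_{i\in T}f_{ij}\bigl(p_{ij}-p_j(T)\bigr)\le\alpha d_jp_j(T)\le\alpha c_j^*(T).$$

Thus the plan is attainably $\alpha$-balanced.

Since $x'_{ij}\ge\xi_i/2$, the plan saves at least $\bigl(P_jd_j-c_j^*(T)\bigr)/2$ on lane $j$. The same bound holds for the single-carrier plans constructed first. Finally, keeping the volumes of $x$ on $T$ and sending the rest to the open market respects the limits, so

$$P_jd_j-c_j^*(T)\ge\sum_{i\in T}x_{ij}(P_j-p_{ij}).$$

Summing over all groups $T$ shows that the savings on lane $j$ add up to at least $s_j(x)/2$. □
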